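# How Many Centroids Does Attention Need? Tight Bounds for KV Cache Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering methods compress the key–value (KV) cache of a language model by replacing each group of tokens with its mean key, mean value and size. Existing analyses bound the error of a given clustering, but do not say how accurate the best clustering can be. We determine the optimal worst-case error of the attention weights, up to absolute constants, for every number $m$ of centroids, every dimension $d$ and every query radius $\rho\ge1$. The answer has three regimes. In low dimension the required budget grows as $\rho^{(d+1)/2}$, well below the covering bound $\rho^d$. In high dimension the error is $\Theta(\min\{1,\rho/\sqrt{\log m}\})$, and a one-pass hashing algorithm attains it. If the clustering may also inspect the values, output error $\varepsilon$ takes $\exp(\Theta(\rho^2/\varepsilon))$ centroids in high dimension, whereas eviction needs only $e^{O(\rho)}/\varepsilon^2$ tokens. For clusterings chosen from the keys, no correction of the cluster scores improves the rate. Similarity matching and exact $k$-means can have constant error however large the budget is.

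## 1 Introduction

The KV cache grows with the context, and long-context inference must shrink it before the future queries are known. Eviction keeps a subset of the tokens. Clustering keeps an average of each group, so that every token leaves a trace. CentroidKV (Hu et al., 2025) is a clean instance of the second approach. It matches similar keys, averages the matched keys and values, and adds the logarithm of each cluster's size to its logit.

Hu et al. prove that their alternating split maximizes a similarity score. That theorem does not concern the attention output, and it leaves three questions open. How accurate can $m$ centroids be? Which clustering achieves that accuracy? Does averaging lose less than eviction?

We answer these questions in the worst case. Let the keys lie in the unit ball of $\mathbb R^d$ and let the queries have norm at most $\rho\ge1$. Our main theorem states that the optimal $\ell_1$ error of the attention weights is, within absolute constant factors,

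$$
R(m,d,\rho)=\min\left\{1,\ \frac{\rho}{\sqrt{\rho+p}}\left(\frac{\sqrt\rho}{m}\right)^{1/p}\right\},
\qquad p=\min\{d,\lceil\log 2m\rceil\}. \tag{1}
$$

The context length does not appear. Table 1 separates the regimes. For comparison, covering the keys by small balls gives the bound $O(\rho m^{-1/d})$, which is vacuous once $d\ge\log m$.

**Table 1.** Optimal error with $m$ centroids. Each entry is capped at 1.

| Regime | Error | Construction |
|---|---|---|
| $d\le\min\{\rho,\log 2m\}$ | $\rho^{(d+1)/(2d)}\,m^{-1/d}$ | cells adapted to a convex function |
| $\rho\le d\le\log 2m$ | $\rho\,m^{-1/d}/\sqrt d$ | shifted grids or sign hashing |
| $d\ge\log 2m$ | $\rho/\sqrt{\log 2m}$ | sign hashing |

We make three contributions.

- We prove the rate (1) and attain it in expected polynomial time. When $d\ge\min\{\rho,\log 2m\}$, the algorithm is online.
- We prove that in high dimension the best clustering can need exponentially more entries than eviction, even when it inspects the values. The exponent is tight up to a constant factor.
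- We examine the design choices of CentroidKV separately. Its log-size bias is minimax optimal among all score corrections. Nonuniform averaging saves at most a factor $\sqrt\rho$ in budget, up to constants in the error. Grouping by similarity is not optimal.

## 2 Related Work

**KV cache merging.** Bipartite matching and the log-size bias come from ToMe (Bolya et al., 2023), and Hu et al. (2025) adapt them to the KV cache. Later methods correct the scores of merged entries (Bouyahiaoui et al., 2026; Ji et al., 2026) or group tokens by hashing (Mahdavi et al., 2026). Existing guarantees assume clusters of small diameter (Zandieh et al., 2024a) or bound the error of a given grouping (Li et al., 2026; Lian et al., 2026). We know of no earlier matching upper and lower bounds over all partitions.

**Attention coresets.** Discrepancy methods give small subsets and streaming summaries (Kochetkova et al., 2025; Chen et al., 2026). Liberty et al. (2026), whose normalization we use, obtain subsets of size $O(\sqrt d\,e^{\rho+o(\rho)}/\varepsilon)$. Haverbeck et al. (2026) characterize the minimax risk of arbitrary weighted caches under a query distribution. None of these works requires the entries to be means of a partition, and that requirement changes the rate exponentially.

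**Covariance loss.** The closest mathematical precedent is due to Boedihardjo et al. (2024) and Jain et al. (2022). They show that the optimal Frobenius covariance loss from replacing a bounded random vector by $m$ conditional means is $\Theta(1/\sqrt{\log m})$. Logarithmic rates for averaging are therefore known. Attention requires relative control under every exponential tilt, and we obtain it with the sharp joint dependence on $\rho$, $d$ and $m$.

## 3 Preliminary

We consider one attention head, with keys $k_1,\dots,k_n\in\mathbb R^d$ and values $v_1,\dots,v_n$, all of Euclidean norm at most 1. The key scale and softmax temperature are absorbed into the query, which satisfies $\|q\|\le\rho$ with $\rho\ge1$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and running times count real-number operations.

Exact attention is

$$
Z(q)=\sum_i e^{q\cdot k_i},\qquad a_i(q)=\frac{e^{q\cdot k_i}}{Z(q)},\qquad \mathrm{Attn}(q)=\sum_i a_i(q)v_i .
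$$

Let $\Pi$ be a partition of the tokens. A cluster $C$ has size $n_C$, mean key $k_C$ and mean value $v_C$, and $C(i)$ denotes the cluster of token $i$. The approximate attention of Hu et al. is

$$
\hat Z(q)=\sum_C n_Ce^{q\cdot k_C},\qquad
\mathrm{AppAttn}(q)=\sum_C\frac{n_Ce^{q\cdot k_C}}{\hat Z(q)}v_C=\sum_i\hat a_i(q)v_i,
$$

where $\hat a_i(q)=e^{q\cdot k_{C(i)}}/\hat Z(q)$. We measure two errors:

$$
\mathrm{err}(\Pi)=\sup_{\|q\|\le\rho}\|a(q)-\hat a(q)\|_1,\qquad
\mathrm{gap}(\Pi)=\sup_{\|q\|\le\rho}\Big(1-\frac{\hat Z(q)}{Z(q)}\Big).
$$

The first equals the largest output error over all queries and all values. It is the natural criterion for a clustering computed from the keys, as in CentroidKV. The second is the lost attention mass, which affects the output once new tokens are appended (He and Yu, 2026).

For a set $C$ of tokens, write $a_C(q)=\sum_{i\in C}a_i(q)$ and

$$
J_C(q)=\sum_{i\in C}e^{q\cdot k_i}-n_Ce^{q\cdot k_C},\qquad \ell_C(q)=\frac{J_C(q)}{Z(q)} .
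$$

We call $\ell_C$ the *loss* of $C$. Jensen's inequality gives $0\le\ell_C\le a_C$, and $\mathrm{gap}(\Pi)=\sup_q\sum_C\ell_C(q)$. Adding unmerged tokens, such as attention sinks or a recent window, cannot increase the gap.

## 4 Observations

Two facts guide the constructions.

**Observation 1. The lost mass controls the attention weights.** Every partition satisfies

$$
\mathrm{err}(\Pi)\le2\sqrt{\mathrm{gap}(\Pi)}. \tag{2}
$$

Indeed, $\hat a$ is constant on each cluster and $\sum_{i\in C}(k_i-k_C)=0$. Hence $\sum_i\hat a_i\log(a_i/\hat a_i)=\log(\hat Z/Z)$. Jensen's inequality gives $A:=\sum_i\sqrt{a_i\hat a_i}\ge\sqrt{\hat Z/Z}$, and Cauchy–Schwarz gives $\|a-\hat a\|_1^2\le4(1-A^2)$. The last two steps are the Bretagnolle–Huber argument.

**Observation 2. A query distribution acts through one convex function.** For a distribution $P$ on the query ball, put $G(k)=\log\mathbb E_{q\sim P}[e^{q\cdot k}/Z(q)]$. This function is convex and $\rho$-Lipschitz, and

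$$
\mathbb E_P\,a_i(q)=e^{G(k_i)},\qquad
\mathbb E_P\,\ell_C(q)=\sum_{i\in C}e^{G(k_i)}-n_Ce^{G(k_C)}. \tag{3}
$$

A cluster therefore has small average loss if $G$ is nearly affine and nearly constant on it. Such a cluster can be much wider than $1/\rho$ in all directions but one.

## 5 Method

### 5.1 Overall Pipeline

> **Algorithm 1: Clustering with budget $m$**
>
> 1. Set $h=9e^6m^{-1/d}$.
> 2. If $d\ge\min\{\rho,\log 2m\}$, use sign hashing when $h>1$ and shifted grids when $h\le1$.
> 3. Otherwise, if $d=1$, cut $[-1,1]$ into $m$ equal intervals.
> 4. Otherwise, use the convex cells of Section 5.3.
> 5. Store the size, mean key and mean value of each cluster.

### 5.2 Hashed Clustering

Draw $T$ independent random partitions of the unit ball, called *tables*. Token $i$ goes to table $i\bmod T$ and joins the cluster of the cell that contains its key. Each cluster keeps only a count and two running sums.

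*Sign hashing* uses $b=\lfloor\frac12\log_2m\rfloor$ and $T=2^b$. Lift $k$ to the unit vector $\tilde k=(k,\sqrt{1-\|k\|^2})$. Its cell is the vector of signs of $g_1\cdot\tilde k,\dots,g_b\cdot\tilde k$, for independent standard Gaussian vectors $g_j$ (Charikar, 2002).

*Shifted grids* use $T=\lfloor e^{6d}\rfloor$. Each table is a uniformly shifted cubic grid of side $h/\sqrt d$.

In both cases the cell of a key determines an unbiased estimate of that key, with small error along any fixed direction. Using many tables makes the guarantee hold for all queries at once.

### 5.3 Convex Cells

Given $G$ as in Observation 2, group the keys by the position of $k+\nabla G(k)/\rho$ in a grid, and then slice each group by the value of $G$. The grouping uses Minty's (1962) parametrization in the manner of Dudley's (1974) approximation of convex bodies. It costs $\rho^{d/2}$ cells, and the slicing costs a further factor $\sqrt\rho$.

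This handles one query distribution. To handle every query, we repeatedly increase the weight of poorly served queries, as in Chazelle and Welzl (1989). We then sample clusters from the resulting partitions. Tokens that remain uncovered carry little attention and are clustered more coarsely in the next round. Appendix A.3 gives the full procedure.

## 6 Worst-Case Evaluation

This section states the guarantees. Suprema range over caches of every length, and all proofs are in Appendix A.

### 6.1 Accuracy and Efficiency

**Theorem 1.** *For all integers $m,d\ge1$ and all $\rho\ge1$,*

$$
\sup_K\min_{|\Pi|\le m}\mathrm{err}(\Pi)\asymp R(m,d,\rho),\qquad
\sup_K\min_{|\Pi|\le m}\mathrm{gap}(\Pi)\asymp R(m,d,\rho)^2 .
$$

*Algorithm 1 attains both upper bounds in expectation. For $m\le n$ its expected running time is polynomial in $n$ and $d$. If $d\ge\min\{\rho,\log 2m\}$, it assigns each token on arrival in time $O(d\log 2m)$.*

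### 6.2 Comparison with Eviction

Any subset of $m$ tokens fixed from the keys alone has $\ell_1$ error at least $1-m/n$ at $q=0$; see also Xie and Alanwar (2026). Clustering thus gives a guarantee for all values simultaneously that eviction cannot give. The comparison reverses when the values are fixed before compression.

**Theorem 2.** *If $d\ge4\log 2m$, then*

$$
\sup_{K,V}\ \min_{|\Pi|\le m}\ \sup_{\|q\|\le\rho}\|\mathrm{Attn}(q)-\mathrm{AppAttn}(q)\|\asymp\min\Big\{1,\frac{\rho^2}{\log 2m}\Big\}.
$$

*The upper bound holds in all key and value dimensions and is attained online in expectation. The lower bound uses values in $\{0,1\}$.*

By a standard calculation, $m$ uniformly sampled tokens have expected worst-query error at most $2e^{2\rho}/\sqrt m$. For small $\varepsilon$ in unrestricted dimension, the budgets are therefore

$$
\exp\big(\Theta(\rho^2/\varepsilon)\big)\ \text{ for clustering},\qquad O(e^{4\rho}/\varepsilon^2)\ \text{ for eviction}.
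$$

Individual caches can favor clustering. Appendix A.6 gives one on which a single centroid suffices and eviction needs $\Omega(e^\rho)$ tokens.

### 6.3 Ablation of the Design Choices

**The merging rule.** A *weighted rule* consists of a partition into at most $m$ clusters, numbers $\lambda_i\ge0$ and arbitrary measurable functions $\omega_C(q)$. It outputs

$$
\sum_C\omega_C(q)\sum_{i\in C}\lambda_iv_i .
$$

These ingredients may depend on all the keys and on the query distribution. The error at $q$ is $\sum_i|a_i(q)-\lambda_i\omega_{C(i)}(q)|$. The case $\lambda\equiv1$ covers mean values combined with any score correction, including the exact attention mass of each cluster.

**Theorem 3.** *For all $m,d,\rho$, each of the following holds for some keys and some known distribution on the query ball.*

*(a) Every weighted rule with $\lambda\equiv1$ has average error $\gtrsim R(m,d,\rho)$.*

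*(b) Every weighted rule has average error $\gtrsim R(\lceil\sqrt\rho\,m\rceil,d,\rho)$.*

**The similarity criterion.** Let $u_1,\dots,u_{n/2}$ be unit vectors with pairwise inner products below $1/3$, all orthogonal to a unit vector $e_0$. Dimension $O(\log n)$ suffices. Define the *twin* keys

$$
k_{2j-1}=\tfrac12(e_0+\sqrt3\,u_j),\qquad k_{2j}=\tfrac12(-e_0+\sqrt3\,u_j).
$$

**Proposition 4.** *The key most similar to any key is its twin, and the twin pairs form the unique optimal $k$-means partition into $n/2$ clusters. Every partition that joins a fraction $r$ of the twin pairs has $\mathrm{err}\ge r\tanh(\rho/2)$. If the $u_j$ are orthonormal, two clusters achieve $\mathrm{err}\le2\rho e^\rho/\sqrt n$.*

The alternating split of CentroidKV puts twins on opposite sides. When chunk boundaries do not separate twins, its first round merges only twins, and later rounds cannot undo those merges. At a fixed merge ratio its error stays bounded away from zero as $n$ grows. For fixed $\rho$, the error of Algorithm 1 at any budget proportional to $n$ tends to zero.

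## 7 Conclusion and Limitations

We have determined the worst-case accuracy of centroid caches at every budget, dimension and query radius $\rho\ge1$. Plain centroids with the log-size bias attain the optimal rate, provided that the clusters are chosen suitably. In high dimension, averaging itself imposes a logarithmic rate.

The results concern one head and worst-case inputs. The constants are large, and we report no experiments. Theorem 2 is shown to be tight only for $d\ge4\log 2m$, and the convex-cell algorithm is offline. The lower bounds do not cover entries whose returned value depends on the query, such as the value correction of Ji et al. (2026).

## A Proofs of the Theoretical Results

### A.1 Elementary Tools

**Grids.** For $0<h\le r$, a cubic grid of side $h/\sqrt d$ has cells of diameter $h$. At most $(9r/h)^d$ of them meet a ball of radius $r$. This holds because they lie in a ball of radius $2r$ and the unit ball has volume at most $(2\pi e/d)^{d/2}$.

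**Hoeffding's lemma.** If $X$ takes values in an interval of length $t$, then $\mathbb Ee^X\le e^{\mathbb EX+t^2/8}$.

**Reference points.** Let $\psi(u)=1-e^u+ue^u\ge0$. For every $z\in\mathbb R^d$,

$$
J_C(q)\le\sum_{i\in C}e^{q\cdot k_i}\,\psi\big(q\cdot(z-k_i)\big), \tag{4}
$$

with equality at $z=k_C$. Indeed, the right side equals $\sum_{i\in C} e^{q\cdot k_i}-n_Ce^{q\cdot z}(1+q\cdot(k_C-z))$, and $1+x\le e^x$. This is the minimizing property of the mean for Bregman divergences (Banerjee et al., 2005).

Applying (4) to $C'\subseteq C$ with $z=k_C$ shows that $J_{C'}\le J_C$. By Jensen's inequality, splitting a cluster does not increase the total loss. Comparing power series gives $\psi(u)\le\psi(u)+\psi(-u)\le\cosh(2u)-1$.

**Changing the query.** Let $\chi(x)=e^x-1-x$, so that $J_C(q)=e^{q\cdot k_C}\sum_{i\in C}\chi(q\cdot(k_i-k_C))$. We have $\chi(x)\ge\min\{x^2,1\}/3$. Also $|e^x-1|\le2|x|$ for $|x|\le1$, and $|e^x-1|\le3\chi(x)$ for $|x|\ge1$. Therefore, for $|y|\le2$,

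$$
|(e^x-1)y|\le6\chi(x)+y^2,\qquad \chi(x+y)\lesssim\chi(x)+y^2. \tag{5}
$$

The second bound follows from the first and the identity $\chi(x+y)=\chi(x)+\chi(y)+(e^x-1)(e^y-1)$.

If $\|q-q'\|\le1$, each exponential changes by a factor of at most $e$. Hence, if the keys of $C$ have diameter at most $h\le 1$,

$$
\ell_C(q)\lesssim\ell_C(q')+h^2a_C(q'). \tag{6}
$$

### A.2 Upper Bound for Hashed Clustering

**Lemma 5.** *Suppose that a random table has at most $M$ cells, each of diameter at most $h$ and each with a reference point. Let $z(k)$ be the reference point of the cell containing $k$. Assume that $\mathbb Ee^{\xi\cdot(z(k)-k)}\le e^{s^2\|\xi\|^2/2}$ for all $k$ and $\xi$. Then $T$ independent tables give at most $MT$ clusters, with*

$$
\mathbb E\,\mathrm{gap}\le e^{2s^2\rho^2}-1+\frac{\rho^2h^2e^{2\rho}}{\sqrt T}.
$$

*Proof.* If $n\le T$, nothing is merged. Otherwise each table receives at most $2n/T$ tokens. Put $J=\sum_CJ_C$. By (4) and $\psi(u)\le\cosh(2u)-1$,

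$$
\mathbb EJ(q)\le(e^{2s^2\rho^2}-1)Z(q).
$$

To control the fluctuations, expand

$$
J(q)=\sum_{j\ge2}\frac{\langle q^{\otimes j},W_j\rangle}{j!},\qquad W_j=\sum_i\big(k_i^{\otimes j}-k_{C(i)}^{\otimes j}\big).
$$

On the unit ball, the second derivative of $x\mapsto x^{\otimes j}$ in direction $\Delta$ has Euclidean norm at most $j(j-1)\|\Delta\|^2$. First-order terms cancel within each cluster. Each table therefore contributes a tensor of norm at most $nj(j-1)h^2/T$ to $W_j$.

These contributions are independent, so $\mathbb E\|W_j-\mathbb EW_j\|\le nj(j-1)h^2/\sqrt T$. Summing the series gives

$$
\mathbb E\sup_q|J(q)-\mathbb EJ(q)|\le n\rho^2h^2e^\rho/\sqrt T.
$$

The lemma follows from $Z(q)\ge ne^{-\rho}$. ∎

**Sign hashing.** Let $z(k)$ consist of the first $d$ coordinates of

$$
\frac{\sqrt{\pi/2}}{b}\sum_{j=1}^b\operatorname{sign}(g_j\cdot\tilde k)\,g_j .
$$

This is the standard unbiased sign estimator, used for key quantization by Zandieh et al. (2024b).

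The variable $Y=\sqrt{\pi/2}\,\operatorname{sign}(g\cdot\tilde k)\,g\cdot(\xi,0)$ has mean $\xi\cdot k$. Its absolute value is that of a centered Gaussian with variance $\pi\|\xi\|^2/2$. For an independent copy $Y'$,

$$
\mathbb Ee^{t(Y-\mathbb EY)}\le\mathbb E\cosh(t(Y-Y'))\le\mathbb E\cosh(2tY)=e^{\pi t^2\|\xi\|^2}.
$$

Lemma 5 thus applies with $s^2=2\pi/b$, diameter 2 and $M=T=2^b$. If $b\ge13\rho^2$, it gives

$$
\mathbb E\,\mathrm{gap}\le e^{4\pi\rho^2/b}-1+4\rho^2e^{2\rho}2^{-b/2}\lesssim\rho^2/b .
$$

Otherwise we use $\mathrm{gap}\le1$. In every dimension, then,

$$
\mathbb E\,\mathrm{gap}\lesssim\min\{1,\rho^2/\log 2m\}. \tag{7}
$$

Algorithm 1 uses sign hashing only when $9e^6m^{-1/d}>1$. In that case $m^{-1/p}\gtrsim1$. Since $\rho^2/(\rho+p)\ge\frac12\min\{1,\rho^2/p\}$ and $p\lesssim\log 2m$, the bound (7) is $O(R^2)$.

**Shifted grids.** Here $h=9e^6m^{-1/d}\le1$, so $p=d\ge\rho$. Take the cube centers as reference points. The coordinates of $z(k)-k$ are independent and uniform on a centered interval of length $h/\sqrt d$, so we may take $s^2=h^2/(4d)$.

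There are at most $(9/h)^dT\le m$ clusters, and $T\ge d^2e^{4d}$. Lemma 5 and $\mathrm{gap}\le1$ give

$$
\mathbb E\,\mathrm{gap}\lesssim\min\{1,\rho^2h^2/d\}\lesssim R^2 .
$$

### A.3 Upper Bound in Low Dimension

Now let $d<\min\{\rho,\log 2m\}$, so that $p=d$. If $d=1$, Hoeffding's lemma on intervals of length $2/m$ gives $\mathrm{gap}\le\min\{1,\rho^2/(2m^2)\}\lesssim R^2$.

Assume from now on that $d\ge2$, and put

$$
M(\gamma)=\sqrt\rho\,(\rho/\gamma)^{d/2}.
$$

We write $O(1)^d$ for a quantity bounded by the $d$-th power of an absolute constant.

**Lemma 6.** *Let $G$ be convex and $\rho$-Lipschitz on $\mathbb R^d$, let $g_i$ be a subgradient at $k_i$, and let $0<\gamma\le1$. Any set of tokens can be divided into at most $(18\sqrt{\rho/\gamma})^d$ groups of diameter at most $\sqrt{\gamma/\rho}$ such that, within each group,*

$$
G(k_i)\le G(k_j)+g_j\cdot(k_i-k_j)+\gamma/4. \tag{8}
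$$

*These groups can be refined into $O(1)^dM(\gamma)$ clusters, each satisfying*

$$
\sum_{i\in C}e^{G(k_i)}-n_Ce^{G(k_C)}\le\gamma\sum_{i\in C}e^{G(k_i)}. \tag{9}
$$

*Proof.* The points $k_i+g_i/\rho$ lie in the ball of radius 2. Group them by a grid with cell diameter $h=\sqrt{\gamma/\rho}$.

For $i,j$ in one group, put $x=k_i-k_j$ and $y=(g_i-g_j)/\rho$. Then $\|x+y\|\le h$, and convexity gives $x\cdot y\ge0$. Hence $\|x\|\le h$ and $x\cdot y\le h^2/4$. Together with $G(k_i)\le G(k_j)+g_i\cdot x$, this proves (8).

On each group, $G$ varies by at most $\rho h=\sqrt{\rho\gamma}$. Slice the group into at most $2\sqrt\rho$ clusters on which $G$ varies by at most $\sqrt\gamma$. Averaging (8) over $i\in C$ and using the subgradient inequality at $k_j$ gives

$$
\frac1{n_C}\sum_{i\in C}G(k_i)\le G(k_C)+\gamma/4.
$$

Hoeffding's lemma now yields $\sum_{i\in C}e^{G(k_i)}\le n_Ce^{G(k_C)+3\gamma/8}$, which implies (9). ∎

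**Sensitivities.** Let $\mathcal N$ be a 1-net of the query ball, contained in that ball, with $|\mathcal N|\le(9\rho)^d$. Put $L=\log(6|\mathcal N|)\lesssim d\sqrt\rho$. Following Langberg and Schulman (2010), define

$$
\sigma_i=\max_{q\in\mathcal N}a_i(q),\qquad \sigma(U)=\sum_{i\in U}\sigma_i,\qquad S=\sum_i\sigma_i\ge1 .
$$

Apply (8) with $\gamma=1$ to $G(k)=\max_{q\in\mathcal N}(q\cdot k-\log Z(q))$. As the subgradient at $k_j$, take a maximizing query $q_j$. Then $\sigma_i\le e^{1/4}a_i(q_j)$ for every $i$ in the group of $j$. Each group has total sensitivity at most $e^{1/4}$, so

$$
S\le O(1)^d\rho^{d/2}. \tag{10}
$$

**Lemma 7 (one round).** *Let $\gamma,\mu\in(0,1]$. Suppose that a token set $U$ satisfies*

$$
\sigma(U)\le\mu S,\qquad a_U(q)\le\mu\quad\text{for all }q\in\mathcal N. \tag{11}
$$

*Then $U$ contains $O(1)^dM(\gamma)$ disjoint clusters, each of diameter at most $\sqrt\gamma$, whose total loss at each $q\in\mathcal N$ is at most $126\gamma\mu$. The remaining tokens satisfy (11) with $\mu/4$ in place of $\mu$.*

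*Proof.* Put $\eta=\gamma\mu/L$. By (10) and $d\ge2$,

$$
\sigma(U)/\eta\le SL/\gamma\le O(1)^dM(\gamma). \tag{12}
$$

Make each token with $\sigma_i>\eta$ a singleton cluster and remove it from $U$. These clusters have zero loss, and (12) bounds their number.

*Reweighting.* Give each query in $\mathcal N$ weight 1, and repeat the following step $T=\lceil L/(\gamma\mu)\rceil$ times. Normalize the weights to a distribution $P$, form $G$ as in Observation 2, and partition $U$ by Lemma 6. Let $\ell_t(q)\in[0,1]$ be the total loss of this partition at $q$. Multiply the weight of $q$ by $1+\ell_t(q)$.

By (3), (9) and (11), each step multiplies the total weight by at most $1+\gamma\mu$. Since $1+x\ge2^x$ on $[0,1]$, we obtain $2^{\sum_t\ell_t(q)}\le|\mathcal N|e^{T\gamma\mu}$. Thus

$$
\frac1T\sum_t\ell_t(q)\le3\gamma\mu\qquad\text{for all }q\in\mathcal N. \tag{13}
$$

*Sampling.* Split each cluster of each partition greedily, closing a piece as soon as its sensitivity reaches $\eta$. Every piece has sensitivity at most $2\eta$, and (13) still holds. By (12), each partition now has at most $M'=O(1)^dM(\gamma)$ pieces. Pad it with empty sets, of zero loss, to exactly $M'$ pieces.

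Draw $24M'$ pieces independently and uniformly from the combined list of $TM'$ pieces. Each draw contains any given token with probability $1/M'$. Assign each covered token to the first drawn piece that contains it. This only shrinks pieces, so it does not increase their losses.

*Loss.* Fix $q\in\mathcal N$. The losses of the drawn pieces lie in $[0,2\eta]$, and their expected sum is at most $72\gamma\mu$. Using $e^x\le1+(e-1)x$ on $[0,1]$, the probability that the sum exceeds $126\gamma\mu$ is at most

$$
\exp\Big(\frac{(72(e-1)-126)\gamma\mu}{2\eta}\Big)\le e^{-L}.
$$

*Coverage.* Give the tokens weights $\beta_i=\sigma_i/S$, or $\beta_i=a_i(q)$ for a fixed $q\in\mathcal N$. In either case $\beta_i\le\sigma_i$ and $\beta(U)\le\mu$.

Let $Y_j\in[0,2\eta]$ be the weight newly covered by draw $j$. Let $E_j$ be the event that more than $\mu/4$ of the weight remains uncovered after $j$ draws. On $E_{j-1}$, the conditional mean of $Y_j$ is at least $\mu/(4M')$. Since $e^{-x}\le1-x/2$ on $[0,1]$, on that event

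$$
\mathbb E\big[e^{-Y_j/(2\eta)}\mid\text{earlier draws}\big]\le e^{-\mu/(16\eta M')}.
$$

The events $E_j$ are decreasing, so iterating gives

$$
\mathbb E\big[\mathbf 1_{E_{24M'}}e^{-\sum_jY_j/(2\eta)}\big]\le e^{-3\mu/(2\eta)}.
$$

Because $\sum_jY_j\le\mu$, we conclude that $\Pr(E_{24M'})\le e^{-\mu/\eta}\le e^{-L}$.

The total failure probability is at most $(2|\mathcal N|+1)e^{-L}\le1/2$. All the conditions can be checked, so we resample until they hold. ∎

**Completing the construction.** Fix $\delta\in(0,1]$ and start with all the tokens. For $r=0,1,\dots$, as long as $4^{-r}>\delta$, apply Lemma 7 to the remaining tokens with

$$
\mu_r=4^{-r},\qquad\gamma_r=2^r\delta\le1 .
$$

Put the final remainder into one cluster. The number of clusters is at most

$$
1+O(1)^d\sum_rM(2^r\delta)\le\sqrt\rho\,(c_0\rho/\delta)^{d/2}
$$

for an absolute constant $c_0\ge9$.

Given any query, choose a net point within distance 1. By (6) and (11), the clusters of round $r$ have total loss $O(\gamma_r\mu_r)=O(2^{-r}\delta)$ at that query. The remainder has attention mass at most $e^2\delta$, which also bounds its loss. Hence $\mathrm{gap}\lesssim\delta$.

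Take $\delta=c_0\rho(\sqrt\rho/m)^{2/d}$. If $\delta>1$, then $R\asymp1$ and one cluster suffices. Otherwise we obtain at most $m$ clusters with $\mathrm{gap}\lesssim R^2$. In that case $|\mathcal N|\le m^2$ and $1/\delta\le m$, so the expected running time is polynomial.

Together with Appendix A.2 and (2), this proves the upper bounds of Theorem 1.

### A.4 Lower Bounds

In this subsection $p$ may be any integer with $1\le p\le d$, and we work in a $p$-dimensional subspace. Put

$$
w=\frac{\rho}{4\sqrt{\rho+p}},\qquad\phi(k)=e^{w^2\|k\|^2/2}.
$$

Let $\nu$ be the Gaussian measure $N(0,w^2I_p)$ restricted to the query ball, without renormalization. Write $\|f\|_\nu=\int|f|\,d\nu$.

**Lemma 8.** *For $k,k'$ in the unit ball and $\lambda>0$, we have $0.9\,\phi(k)\le\|e^{q\cdot k}\|_\nu\le\phi(k)$ and*

$$
\|e^{q\cdot k}-\lambda e^{q\cdot k'}\|_\nu\ge\frac{\phi(k)}{50}\min\Big\{1,\ w\|k-k'\|+\Big|\log\frac{\lambda\phi(k')}{\phi(k)}\Big|\Big\}.
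$$

*Proof.* Multiplying $N(0,w^2I_p)$ by $e^{q\cdot k}/\phi(k)$ gives the law $N(w^2k,w^2I_p)$. Under this law $\mathbb E\|q\|^2\le w^4+w^2p\le17\rho^2/256$. By Markov's inequality, $\|q\|>\rho$ has probability at most $17/256$. This proves the first claim.

Let $s=w\|k-k'\|$ and $\theta=\log(\lambda\phi(k')/\phi(k))$. Under the same law, $X=\log\lambda+q\cdot(k'-k)$ is Gaussian with mean $\theta-s^2/2$ and variance $s^2$. Hence $|X|\ge|\theta-s^2/2|+s$ with probability at least $0.158$. This event and $\|q\|\le\rho$ occur together with probability at least $0.09$, and then

$$
|1-e^X|\ge\tfrac12\min\{1,|X|\}\ge\tfrac14\min\{1,|\theta|+s\}.
$$

The norm in question equals $\phi(k)\,\mathbb E[\mathbf 1_{\|q\|\le\rho}|1-e^X|]$, and the bound follows. ∎

Define $D(x,x')=w\|x-x'\|+\frac{w^2}{2}\big|\|x\|^2-\|x'\|^2\big|$.

**Lemma 9.** *Let $0<\varepsilon\le1$ and let $x_1,\dots,x_{2m}$ lie in the unit ball. Form a cache with $\lceil e^{w^2/2}/\phi(x_j)\rceil$ copies of each $x_j$, and let $P(dq)\propto Z(q)\,\nu(dq)$. A weighted rule has $P$-average error at least $\varepsilon/400$ in either of the following cases:*

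*(a) $\lambda\equiv1$ and $D(x_i,x_j)\ge\varepsilon$ for all $i\ne j$;*

*(b) $w\|x_i-x_j\|\ge\varepsilon$ for all $i\ne j$.*

*Proof.* Put $f_C=Z\omega_C$ and $A=e^{w^2/2}$. The copies of each $x_j$ have total $\phi$-weight in $[A,2A]$. The average error is

$$
\frac{\sum_i\|e^{q\cdot k_i}-\lambda_if_{C(i)}\|_\nu}{\|Z\|_\nu},
$$

and the denominator is at most $4mA$.

Call token $i$ *good* if its summand is less than $\varepsilon\phi(k_i)/100$. By the first claim of Lemma 8, a good token has $\lambda_i>0$.

Suppose that two good tokens $i,j$ share a cluster, labeled so that $\phi(k_i)/\lambda_i\ge\phi(k_j)/\lambda_j$. The triangle inequality gives

$$
\|e^{q\cdot k_i}-(\lambda_i/\lambda_j)e^{q\cdot k_j}\|_\nu<\varepsilon\phi(k_i)/50 .
$$

In both cases (a) and (b), Lemma 8 forces $k_i=k_j$.

At most $m$ of the points $x_j$ therefore have a good copy. The other points contribute at least $mA\varepsilon/100$ to the numerator. ∎

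**Proof of Theorem 3(a).** Take $p$ as in (1), and set

$$
\varepsilon=\min\Big\{1,\ w\Big(\frac{w}{12pm}\Big)^{1/p}\Big\}.
$$

Choose a maximal subset of the annulus $\frac12\le\|x\|\le1$ that is $\varepsilon$-separated under $D$. If $x$ is in the annulus and $D(x,x+\Delta)<\varepsilon$, then

$$
\|\Delta\|<\varepsilon/w,\qquad |x\cdot\Delta|/\|x\|<3\varepsilon/w^2.
$$

Let $V_p$ be the volume of the unit ball in $\mathbb R^p$, with $V_0=1$. An inscribed double cone shows that $V_{p-1}\le pV_p/2$. Each chosen point therefore excludes volume at most

$$
\frac{6\varepsilon}{w^2}V_{p-1}\Big(\frac\varepsilon w\Big)^{p-1}\le\frac{3pV_p}{w}\Big(\frac\varepsilon w\Big)^p .
$$

The annulus has volume at least $V_p/2$, so the set contains at least $w(w/\varepsilon)^p/(6p)\ge2m$ points.

Finally, $\rho+p\le2\rho p$ gives $w\ge\sqrt\rho/(4\sqrt{2p})$. Since $(68p^{3/2})^{1/p}\le68$, we get $\varepsilon\ge R/272$. Lemma 9(a) completes the proof. ∎

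**Completion of Theorem 1.** Centroid attention is a weighted rule with $\lambda\equiv1$. On the keys just constructed, every partition into at most $m$ clusters has $\mathrm{err}\gtrsim R$. By (2), it also has $\mathrm{gap}\gtrsim R^2$. ∎

**Proof of Theorem 3(b).** Put $m'=\lceil\sqrt\rho\,m\rceil$ and $p=\min\{d,\lceil\log 2m'\rceil\}$. By comparing volumes, the unit ball contains $2m$ points at mutual distance at least $(2m)^{-1/p}$. Apply Lemma 9(b) with

$$
\varepsilon=\min\{1,w(2m)^{-1/p}\}\gtrsim R(m',d,\rho).\qquad∎
$$

**Remark.** The high-dimensional bound already applies to halving the cache. Take the last packing in dimension $\lceil\log 2m\rceil$ and lift it to a hemisphere in one more dimension. This gives $2m$ unit keys at mutual distance at least $1/e$. Lemma 9 uses one copy of each and yields error $\gtrsim\min\{1,\rho/\sqrt{\log 2m}\}$.

### A.5 Proof of Theorem 2

**Upper bound.** Apply sign hashing to the vectors $(k_i,v_i)/\sqrt2$. Let $\Gamma$ be the gap of this lifted cache at radius $2\rho$. By (7), $\mathbb E\Gamma\lesssim\min\{1,\rho^2/\log 2m\}$.

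Fix a query $q$ and a unit vector $u$. Put $x_i=q\cdot(k_i-k_{C(i)})$ and $y_i=u\cdot(v_i-v_{C(i)})$, so that $|y_i|\le2$. The lifted queries $\sqrt2(q,0)$ and $\sqrt2(q,u)$ have norm at most $2\rho$. They give

$$
\sum_ie^{q\cdot k_{C(i)}}\big(\chi(x_i)+\chi(x_i+y_i)\big)\le(1+e^2)\,\Gamma Z(q). \tag{14}
$$

One of $|x_i|$ and $|x_i+y_i|$ is at least $|y_i|/2$. Hence $y_i^2\le12(\chi(x_i)+\chi(x_i+y_i))$.

The exact and approximate attention numerators differ in direction $u$ by

$$
\sum_CJ_C(q)\,u\cdot v_C+\sum_ie^{q\cdot k_{C(i)}}(e^{x_i}-1)y_i .
$$

By (5) and (14), this is $O(\Gamma Z(q))$. The denominators differ by at most $\Gamma Z(q)$, and $\|\mathrm{AppAttn}(q)\|\le1$. The output error is therefore $O(\Gamma)$ for all $q$ simultaneously.

**Lower bound.** Put $p=\lceil4\log 2m\rceil\le d$ and $N=2^p$. For each $x\in\{\pm1\}^p$, take a token with key $x/\sqrt p$ and value 1. Add $N$ tokens with key 0 and value 0.

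Fix any partition into at most $m$ clusters. Suppose that cluster $C$ has $A_C$ tokens of the first kind and $B_C$ of the second. Let $y_C$ be the mean of its sign vectors, with $y_C=0$ if $A_C=0$. Put $\alpha_C=A_C/n_C$. The mean key of $C$ is $\alpha_Cy_C/\sqrt p$, and its mean value is $\alpha_C$.

A uniform sign vector has entropy $p\log2$, and its cluster label has entropy at most $\log m$. A sign with mean $y$ has entropy at most $\log2-y^2/2$. Subadditivity of conditional entropy gives

$$
\sum_C\frac{A_C}{N}\|y_C\|^2\le2\log m\le p/2 .
$$

Choose a coordinate $j$ with $\sum_C(A_C/N)y_{C,j}^2\le1/2$.

Let $t=\min\{1,\rho/\sqrt p\}$ and consider the two queries $\pm t\sqrt p\,e_j$. Both have exact output $f(\cosh t)$, where $f(x)=x/(1+x)$. Their approximate outputs are $f(U_\pm/W_\pm)$, where

$$
U_\pm=\sum_CA_Ce^{\pm t\alpha_Cy_{C,j}},\qquad W_\pm=\sum_CB_Ce^{\pm t\alpha_Cy_{C,j}}.
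$$

For $|y|\le1$ we have $\cosh(ty)\le\cosh t-t^2(1-y^2)/2$. Consequently

$$
U_++U_-\le2N(\cosh t-t^2/4),\qquad W_++W_-\ge2N .
$$

For one of the two signs, $U_\pm/W_\pm\le\cosh t-t^2/4$. Since $f'\ge1/7$ on $[0,\cosh1]$, the error at that query is at least $t^2/28$. ∎

**The sampling bound.** Sample $m$ tokens independently and uniformly. For each $j\ge0$, the empirical mean of $k^{\otimes j}\otimes v$ has expected Euclidean error at most $m^{-1/2}$. Summing the exponential series, the attention numerator divided by $n$ is estimated with expected error at most $e^\rho/\sqrt m$, uniformly in $q$. The same holds for $Z/n$. Since $Z/n\ge e^{-\rho}$ and the sampled output has norm at most 1, the expected worst-query error is at most $2e^{2\rho}/\sqrt m$.

### A.6 Examples

**Proof of Proposition 4.** All the keys are unit vectors. Twins have inner product $1/2$, and every other pair has a smaller one. Twins are therefore at distance 1 and all other pairs are farther apart.

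The $k$-means cost of a cluster is

$$
\frac1{n_C}\sum_{\{i,j\}\subseteq C}\|k_i-k_j\|^2\ge\frac{n_C-1}{2},
$$

with equality only for singletons and twin pairs. The total cost with $n/2$ clusters is thus at least $n/4$, and only the twin partition attains this value.

At $q=\rho e_0$, the exact weights of two twins differ by $(2/n)\tanh(\rho/2)$. Joined twins receive equal approximate weights. Summing over the $rn/2$ joined pairs gives $\mathrm{err}\ge r\tanh(\rho/2)$.

For orthonormal $u_j$, cluster the tokens by the sign of their $e_0$ coordinate. Within either cluster the logits are a common constant plus $x_j=\frac{\sqrt3}{2}q\cdot u_j$, and $\sum_jx_j^2\le\rho^2$. Writing $\bar x$ for the mean of the $x_j$, we have

$$
\sum_je^{x_j}-\frac n2e^{\bar x}\le\sum_j\chi(x_j)\le\frac{\rho^2e^\rho}{2},\qquad\sum_je^{x_j}\ge\frac n2e^{-\rho}.
$$

Hence $\mathrm{gap}\le\rho^2e^{2\rho}/n$, and (2) gives the claim. ∎

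**A cache that favors clustering.** Take $n$ orthonormal keys, half with value $1$ and half with value $-1$. By the preceding calculation, a single centroid outputs 0 and has error at most $2\rho e^\rho/\sqrt n$.

Now keep any positively weighted subset of at most $e^\rho/3$ tokens, and let $i$ be its heaviest token. At $q=\rho k_i$, that token receives at least $3/4$ of the attention, so the output has magnitude at least $1/2$. As $n\to\infty$, the error of the single centroid tends to zero, while every such subset has error at least $1/2-o(1)$.
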